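\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Voff}{V_{\mathrm{off}}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\SPON}{\textsc{SpOptOn}}

\title{Optimizing Space of Parallel Processes\\ without Knowing Their Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal worst-case space of online schedulers for terminating, non-synchronizing threads that may branch on unknown data, loop, and recursively create further threads. The main result is an index theorem: every state has a fixed priority, depending only on the code reachable from it, and always running a thread of highest priority is exactly optimal. The optimum satisfies a min--max formula. For finite programs with sizes in binary, the priorities and the optimum are computable in polynomial time, although there may be infinitely many reachable configurations.
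Consequences are: (i) for finite programs that run in bounded space, being a space improvement in all non-synchronizing contexts is decidable in polynomial time; (ii) in such contexts every process that runs in bounded space is equivalent to a single list of sizes; and (iii) knowing the run in advance lowers the worst-case space by a factor of at most $2$, which is tight. If pairs of threads may be joined, the problem becomes PSPACE-complete already for acyclic programs without thread creation.
\end{abstract}

\section{Introduction}

The space needed by a concurrent program depends on its scheduler. To decide whether a program transformation saves space, one therefore has to know what the best scheduler achieves before and after the transformation, whatever else is running. With this motivation Schmidt-Schau{\ss} and Dallmeyer \cite{SD19} model a thread as a list of sizes and compute a space-optimal interleaving of independent lists. Their algorithm is offline: it needs the complete trace of every thread in advance.

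Most programs have many traces. They contain conditionals and loops, and the number of threads they start depends on the data. A scheduler may know the code, but it learns the outcome of a test only by executing it. Space optimization then becomes a game between the scheduler, which selects a thread, and an environment, which selects the branch. The game has exponentially many positions without thread creation, and may have infinitely many with it. It cannot be solved by taking the worst offline optimum over all traces (Example~\ref{ex:gap}).

We solve this game for threads that do not synchronize. We assume that every run terminates, but no bound on its length is assumed.
\begin{itemize}
\item A static priority scheduler is optimal from every configuration, and the optimum is given by a min--max formula (Theorem~\ref{thm:main}). The priority of a state depends neither on the available memory nor on the other threads. This holds also for programs with infinitely many states.
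\item The online optimum exceeds the worst-case offline optimum by at most the largest possible total size of the final results, hence by a factor of at most $2$ (Theorem~\ref{thm:two}).
\item For finite programs, the priorities and the optimum can be computed in polynomial time (Theorem~\ref{thm:poly}).
\item For processes that run in bounded space, being a space improvement in all non-synchronizing contexts is the same as being one in parallel with every list of length three. For finite programs this is decidable in polynomial time (Theorem~\ref{thm:improve}).
\item Joins of pairs of threads, which are harmless offline, make the online problem PSPACE-complete for acyclic programs without thread creation (Theorem~\ref{thm:pspace}).
\end{itemize}

Related work on exact space optimization mostly concerns a single known computation. Polynomial algorithms exist for series-parallel orders and graphs \cite{AK78,KLMU18,BJT20} and for trees \cite{Liu87}. The reductions of lists in \cite{SD19} correspond to the typical sequences of \cite{BK96}. Jin et al.\ \cite{JPSVW23} show that every computation graph has a dominant schedule. None of these models has branches that are resolved during the execution. Our priority order has the two-part shape of the offline rules, which goes back to Johnson \cite{Joh54}.

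Branching is considered in deadlock avoidance. Devillers \cite{Dev77} treats flowchart processes as a game and constructs the safe states on the global game graph. Lang \cite{Lan99} uses the control flow to obtain approximate claims for the banker's algorithm. Br\'azdil et al.\ \cite{BEKL12} study task systems like ours, with unit sizes and random instead of adversarial choices. They prove tail bounds for online schedulers, including priority schedulers, and leave the computation of optimal ones open; our results concern the worst case and do not settle their stochastic question. The form of our main theorem is that of the index theorems for bandits \cite{Git79,Wei88}, which concern expected rewards. Space improvements, and context lemmas for them, are due to Gustavsson and Sands \cite{GS99} in a sequential setting.

The \textbf{structure of the paper} is as follows. Section~\ref{sec:model} gives the model, and Section~\ref{sec:indices} defines the indices. Section~\ref{sec:opt} proves optimality, and Section~\ref{sec:compute} contains the polynomial algorithm. Joins are treated in Section~\ref{sec:sync} and space improvements in Section~\ref{sec:appl}. Section~\ref{sec:concl} concludes.

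\section{Branching Processes and Space Improvements}\label{sec:model}

\subsection{The Process Model}

We write $C+D$ for the union of multisets and $C-x$ for the removal of one copy of $x$. The set $\N$ contains $0$, and $\sup\emptyset=-\infty$.

\begin{definition}
A \emph{program} consists of a set $Q$ of \emph{states}, a \emph{size} $a(x)\in\N$ for every state, and for every state $x$ finitely many \emph{rules} $x\to Y$, where $Y$ is a nonempty finite multiset of states. A state without rules is \emph{final}. A \emph{configuration} $C$ is a finite multiset of states, called its \emph{threads}. Its size is $a(C)=\sum_{x\in C}a(x)$.
\end{definition}

Several rules for one state model a data-dependent branch. A right side with several elements creates threads. The size of a final state is that of a result which stays in memory. A list $[a_1,\dots,a_n]$ is the special case of a path with these sizes.

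\begin{definition}
A \emph{partial run} of $C$ is a finite forest labelled with states, whose roots form $C$, such that the children of every inner node $x$ form the right side of a rule for $x$. It is a \emph{run} if all leaves are final. A \emph{cut} is a set of nodes that meets every path from a root to a leaf exactly once. An \emph{execution} of a run is a sequence of cuts from the roots to the leaves, where each step \emph{selects} one node and replaces it by its children. Its \emph{space} is the largest size of one of its cuts.
\end{definition}

We assume that every state has a run, so every partial run extends to a run. Configurations of different programs are combined by taking the disjoint union of the programs.

\subsection{Space Measure and Space Improvements}

\begin{definition}
An \emph{online scheduler} selects the next non-final thread as a function of the execution so far. It thus determines an execution of every run. We define, with values in $\N\cup\{\infty\}$,
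\begin{align*}
V(C)&=\min_{\text{online schedulers }\sigma}\ \sup_{\text{runs $T$ of }C}\ (\text{space of $\sigma$ on }T),\\
\Voff(C)&=\sup_{\text{runs $T$ of }C}\ \min_{\text{executions $e$ of }T}\ (\text{space of }e).
\end{align*}
\end{definition}

Clearly $a(C)\le\Voff(C)\le V(C)$. Simultaneous steps of several threads would not change $V$: they can be serialized by first moving the threads that have no size-increasing rule, and then the others. Hence for lists $V$ is the measure $\mathit{spmin}$ of \cite{SD19}.

\begin{example}\label{ex:gap}
Let $x\to e$, $x\to v$ and $v\to o$, with $a(x)=a(o)=0$, $a(e)=1$ and $a(v)=N$. Let $C$ consist of $N$ copies of $x$. An offline scheduler first completes the threads that go to $v$, so $\Voff(C)=N$. Online, the first $N-1$ selected threads may go to $e$ and the last one to $v$. Thus $V(C)=2N-1$.
\end{example}

\begin{definition}
A \emph{context} $\mathcal C$ is a program with an initial configuration and a distinguished final state $[\cdot]$. We obtain $\mathcal C[C]$ by substituting $C$ for every occurrence of $[\cdot]$, in the rules and in the initial configuration. We say that $C$ \emph{space-improves} $D$ if $V(\mathcal C[C])\le V(\mathcal C[D])$ for all contexts $\mathcal C$.
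\end{definition}

A context may branch and loop, and it may start any number of copies of $C$. It does not synchronize with them.

\section{Floors, Traps and Indices of Processes}\label{sec:indices}

We first measure how much memory the environment can keep occupied. The \emph{width} of a partial run is the smallest size of one of its cuts.

\begin{definition}
For $A\subseteq Q$, let $\mu_A(C)$ be the largest width of a partial run of $C$ whose leaves are final or in $A$. The \emph{floor} of $C$ is $\mu(C)=\mu_\emptyset(C)$. For non-final $x$ let $\mu^+(x)=\max_{x\to Y}\mu(Y)$. We call $x$ \emph{falling} if $\mu^+(x)<a(x)$, and \emph{rising} otherwise.
\end{definition}

The function $\mu_A$ is additive on configurations and monotone in $A$, and $\mu\le\mu_A\le a$. It satisfies
\begin{equation}\label{eq:floor}
\mu_A(x)=\begin{cases}a(x)&\text{if $x$ is final or $x\in A$,}\\ \min\bigl(a(x),\max_{x\to Y}\mu_A(Y)\bigr)&\text{otherwise.}\end{cases}
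\end{equation}
By induction on partial runs it is the least solution of these equations over $\N$. In particular $\mu(x)=\mu^+(x)<a(x)$ for falling $x$, and $\mu(x)=a(x)$ for all other states.

An \emph{index pair} $(\delta,\gamma)$ assigns a value $\delta(x)\in\N\cup\{\infty\}$ to every falling state and a value $\gamma(x)\in\N\cup\{\infty\}$ to every non-final state. Informally, $\delta(x)$ will be the extra space needed to get below $a(x)$. The value $\gamma(x)$ will be the distance between the worst peak and the worst floor after leaving $x$, which may belong to different branches. The variable $\theta$ always ranges over $\N$.

\begin{definition}\label{def:W}
Let $(\delta,\gamma)$ be an index pair. Put $A_\theta=\{x\text{ falling}\mid\delta(x)\ge\theta\}$ and $g_\theta=\mu_{A_\theta}$.

A \emph{trap} of $C$ is a partial run of $C$ with a nonempty set of \emph{marked} non-final leaves, such that every inner node has a marked descendant. Its \emph{level} is the sum of $\mu^+$ over the marked leaves and of $\mu$ over the unmarked leaves. It is a \emph{$\theta$-trap} if $\gamma(z)\ge\theta$ for all marked $z$. Let $\rho_\theta(C)$ be the supremum of the levels of the $\theta$-traps of $C$, and let $r_\theta(C)=\max(\mu(C),\rho_\theta(C))$. Finally,
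\begin{gather*}
E(C)=\sup\{\theta+g_\theta(C)\mid g_\theta(C)>\mu(C)\},\qquad
L(C)=\sup_\theta\,\bigl(\theta+\rho_\theta(C)\bigr),\\
W(C)=\max\bigl(\mu(C),E(C),L(C)\bigr).
\end{gather*}
\end{definition}

The two terms describe two ways to force a large size. For $E$, the \emph{first} thread that tries to get below its current level has to climb by $\theta$. For $L$, the \emph{last} marked thread to be selected is sent to its peak, while all the others have been sent to their highest floors.

The functions $g_\theta$ and $r_\theta$ are additive, and $g_0=a$. The functions $g_\theta$, $\rho_\theta$ and $r_\theta$ are non-increasing in $\theta$. All quantities in Definition~\ref{def:W} are monotone in $(\delta,\gamma)$.

\begin{definition}
An index pair is \emph{admissible} if the following holds for every rule $x\to Y$ and every $\theta$:
\begin{enumerate}
\item[(I1)] If $x$ is falling and $g_\theta(Y)\ge a(x)$, then $a(x)+\delta(x)\ge\theta+g_\theta(Y)$.
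\item[(I2)] $\mu^+(x)+\gamma(x)\ge W(Y)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:least}
There is a least admissible pair. Its values at $x$ depend only on the part of the program that is reachable from $x$.
\end{lemma}
\begin{proof}
The pair $(\infty,\infty)$ is admissible. By monotonicity, so is the pointwise minimum of all admissible pairs. If $Q'\subseteq Q$ is closed under successors, then admissible pairs on $Q$ restrict to admissible pairs on $Q'$, and admissible pairs on $Q'$ extend to $Q$ by the value $\infty$. Hence the least pairs agree on $Q'$.
\end{proof}

From now on $(\delta,\gamma)$ is the least admissible pair, and its values are called the \emph{indices}.

\section{Optimizing Many Independent Processes Online}\label{sec:opt}

\begin{algorithm}[The scheduler \SPON]\label{alg:sched}
While there is a non-final thread:
\begin{enumerate}
\item If there is a falling thread, select a falling thread with smallest $\delta$.
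\item Otherwise select a rising thread with largest $\gamma$.
\end{enumerate}
Ties are broken arbitrarily.
\end{algorithm}

We show that this scheduler stays within $W$, and then that no scheduler does better.

\begin{lemma}\label{lem:upper}
Every configuration satisfies $a(C)\le W(C)$. If \SPON{} may select $x$ in $C$ and $x\to Y$ is a rule, then $W(C-x+Y)\le W(C)$.
\end{lemma}
\begin{proof}
Since $a(C)=g_0(C)$, either $a(C)=\mu(C)$ or $a(C)\le E(C)$. This proves the first claim.

Let $D=C-x$ and $C'=D+Y$. The trap of $C$ that has no inner nodes and marks only $x$ gives, together with (I2),
\begin{equation}\label{eq:single}
W(C)\ \ge\ \mu(D)+\mu^+(x)+\gamma(x)\ \ge\ \mu(D)+W(Y).
\end{equation}
In particular $\mu(C')\le W(C)$.

\emph{The term $E(C')$.} Let $g_\theta(C')>\mu(C')$. If $g_\theta(D)=\mu(D)$, then $g_\theta(Y)>\mu(Y)$, and $\theta+g_\theta(C')\le\mu(D)+E(Y)\le W(C)$ by \eqref{eq:single}.

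So let $g_\theta(D)>\mu(D)$. Then $g_\theta(C)>\mu(C)$, and $D$ contains a falling thread. Hence $x$ is falling and has the smallest $\delta$ in $C$. If $g_\theta(Y)<a(x)$, then $g_\theta(Y)\le g_\theta(x)$ by \eqref{eq:floor}, so $\theta+g_\theta(C')\le\theta+g_\theta(C)\le E(C)$. Otherwise (I1) gives $\theta+g_\theta(C')\le a(C)+\delta(x)$. This is at most $E(C)$, because $g_{\theta'}(C)=a(C)>\mu(C)$ for all $\theta'\le\delta(x)$.

\emph{The term $L(C')$.} Let $K$ be a $\theta$-trap of $C'$ with level $\ell$. We show $\theta+\ell\le L(C)$. If one of the trees rooted in $Y$ contains a mark, we add $x$ as the parent of $Y$ and obtain a $\theta$-trap of $C$ with level $\ell$.

Otherwise the threads of $Y$ are unmarked leaves of $K$, and they contribute $\mu(Y)\le\mu^+(x)$ to $\ell$. If $x$ is falling, replace them by an unmarked leaf $x$. If $x$ is rising and $\gamma(x)\ge\theta$, replace them by a marked leaf $x$. In both cases $x$ contributes $\mu^+(x)$, and we obtain a $\theta$-trap of $C$ with level at least $\ell$.

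The remaining case is that $x$ is rising and $\gamma(x)<\theta$. Let $z\in D$ be the root of a tree of $K$ that contains a mark, and let $\ell_z$ be the level of this tree. Since $x$ may be selected, $z$ is rising and $\gamma(z)\le\gamma(x)<\theta$. So $z$ is not marked, and its subtrees form a $\theta$-trap of $Z$ for some rule $z\to Z$. By (I2),
\[
\theta+\ell_z\ \le\ W(Z)\ \le\ \gamma(z)+\mu^+(z).
\]
Replace this tree by a marked leaf $z$, and replace $Y$ by a marked leaf $x$. The result is a $\gamma(z)$-trap of $C$ with level at least $\ell-\ell_z+\mu^+(z)$. Hence $L(C)\ge\gamma(z)+\ell-\ell_z+\mu^+(z)\ge\theta+\ell$.
\end{proof}

For the lower bound we use a second index pair, defined by what the environment can enforce. A run is an \emph{$(m,h)$-barrier} if each of its executions reaches size at least $h$, and has size at least $m$ up to the first time that this happens. Let
\[
\delta^*(x)=\sup\{d\in\N\mid x\text{ has an }(a(x),a(x)+d)\text{-barrier}\},\qquad
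\gamma^*(x)=\max_{x\to Y}V(Y)-\mu^+(x).
\]
Both are non-negative. A star indicates that a quantity is formed with respect to $(\delta^*,\gamma^*)$.

\begin{lemma}\label{lem:barrier}
If $m=g^*_\theta(C)>\mu(C)$, then $C$ has an $(m,m+\theta)$-barrier. Consequently $E^*(C)\le\Voff(C)$, and $\delta^*$ satisfies (I1).
\end{lemma}
\begin{proof}
Let $K$ be a partial run of $C$ of width $m$ whose leaves are final or in $A^*_\theta$. Since $m>\mu(C)$, it has a non-final leaf. Attach an $(a(z),a(z)+\theta)$-barrier to every non-final leaf $z$.

In an execution of the resulting run, consider the first moment at which the part of the cut inside some attached tree, with root $z$, has size at least $a(z)+\theta$. Here only trees that meet the cut are considered. This moment exists, because the execution contains an execution of every attached tree. Up to this moment, every attached tree that meets the cut contributes at least the size of its root. Replacing these parts by their roots gives a cut of $K$, which has size at least $m$. So the size is at least $m$ up to that moment, and at least $m+\theta$ at that moment.

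The bound on $E^*$ follows. For (I1), let $x$ be falling, $x\to Y$ and $m=g^*_\theta(Y)\ge a(x)$. Then $m>\mu^+(x)\ge\mu(Y)$, so $Y$ has an $(m,m+\theta)$-barrier. Adding the root $x$ gives an $(a(x),m+\theta)$-barrier.
\end{proof}

\begin{lemma}\label{lem:trap}
$L^*(C)\le V(C)$.
\end{lemma}
\begin{proof}
Let $K$ be a $\theta$-trap of $C$ with respect to $\gamma^*$, with level $\ell$, and let $\sigma$ be an online scheduler. Extend $K$ to a run as follows. At every unmarked leaf $y$ attach a run of width $\mu(y)$. At every marked leaf $y$ use a rule $y\to Y$ with $\mu(Y)=\mu^+(y)$, followed by a run of $Y$ of that width.

Let $z$ be the last marked leaf that $\sigma$ selects on this run. At that time all inner nodes of $K$ and all other marked leaves have been selected. From then on, the threads that do not descend from $z$ have total size at least $\ell-\mu^+(z)$, however they are scheduled.

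Now change the run below $z$ only. As $\sigma$ is online, it behaves in the same way up to and including the selection of $z$. Use a rule $z\to Z$ with $V(Z)=\mu^+(z)+\gamma^*(z)$. Since the rest of the run is fixed and finite, $\sigma$ induces an online scheduler for $Z$. So on some run of $Z$ the descendants of $z$ reach size at least $\mu^+(z)+\theta$. The total size is then at least $\ell+\theta$.
\end{proof}

\begin{theorem}[Index theorem]\label{thm:main}
For every program and every configuration $C$ we have $V(C)=W(C)$, and \SPON{} uses space at most $V(C)$ on every run of $C$. Moreover $\gamma=\gamma^*$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:barrier} and~\ref{lem:trap}, and since $\mu\le a\le V$, we have $W^*\le V$ on all configurations. Hence $\mu^+(x)+\gamma^*(x)\ge V(Y)\ge W^*(Y)$ for every rule $x\to Y$. So $(\delta^*,\gamma^*)$ is admissible. It follows that $(\delta,\gamma)\le(\delta^*,\gamma^*)$ and $W\le W^*\le V$.

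By Lemma~\ref{lem:upper}, \SPON{} never exceeds $W(C)$, so $V\le W$. Now (I2) gives $\gamma\ge\gamma^*$.
\end{proof}

\begin{example}
In Example~\ref{ex:gap} we have $\mu^+(x)=1$ and $\gamma(x)=N-1$. Marking all $N$ threads gives an $(N-1)$-trap of level $N$, which certifies the bound $2N-1$.

For an example with recursion, let a server $s$ create any number of jobs $j$:
\[
s\to s+j,\quad s\to o,\quad j\to u,\quad u\to o,\qquad a(s)=a(j)=1,\quad a(u)=5,\quad a(o)=0.
\]
All non-final states are falling, and (I1) yields $\delta(u)=0$, $\delta(j)=4$ and $\delta(s)=5$. So \SPON{} finishes every job before it resumes the server, and $V(s)=5+g_5(s)=6$. A scheduler that prefers the server needs unbounded space.
\end{example}

Next we compare online and offline scheduling. Let $F(C)$ be the supremum, over all runs of $C$, of the total size of the leaves. Let $\kappa(C)$ be the supremum of $0$, $E(C)$ and all $E(Y)$, where $x\to Y$ is a rule and $x$ is reachable from $C$.

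\begin{theorem}\label{thm:two}
We have $\max(\kappa(C),F(C))\le\Voff(C)\le V(C)\le\kappa(C)+F(C)$. Hence
\[
V(C)\ \le\ \Voff(C)+F(C)\ \le\ 2\Voff(C).
\]
The factor $2$ cannot be lowered. If all final states have size $0$, then $V=\Voff$.
\end{theorem}
\begin{proof}
Clearly $F\le\Voff$, and $E\le E^*\le\Voff$ by Lemma~\ref{lem:barrier}. If $Y$ is the right side of a reachable rule, then every run of $Y$ is part of a run of $C$, so $\Voff(Y)\le\Voff(C)$. This proves the first inequality.

For the last one, let $\kappa=\kappa(C)$ and $F(C)$ be finite, and restrict the program to the states reachable from $C$. The function $F$ is additive, $\mu\le F$, $\mu^+\le F$, and $F(Y)\le F(x)$ for every rule $x\to Y$. Put $\gamma'(x)=\kappa+F(x)-\mu^+(x)$, and form $W'$ with respect to $(\delta,\gamma')$.

Let $D$ be $C$ or the right side of a rule. Consider a $\theta$-trap of $D$ for $\gamma'$, with level $\ell$, and one of its marked leaves $z$. Then $\theta+\mu^+(z)\le\kappa+F(z)$, and every other leaf $y$ contributes at most $F(y)$. So $\theta+\ell\le\kappa+F(D)$, and therefore $W'(D)\le\kappa+F(D)$. Thus $(\delta,\gamma')$ is admissible, and $V(C)=W(C)\le W'(C)\le\kappa+F(C)$.

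Example~\ref{ex:gap} shows that the factor is tight.
\end{proof}

\section{Computing the Indices}\label{sec:compute}

In this section $Q$ is finite, right sides are listed element by element, and sizes are written in binary. Plain fixed-point iteration may take exponentially many steps or diverge, so it has to be accelerated. The first lemma is a special case of a result of Gawlitza et al.\ \cite{GLRSSW09}. We include a proof for convenience.

\begin{lemma}\label{lem:fix}
Consider equations $u_i=\min(c_i,\max_j t_{ij})$ for $i=1,\dots,n$, where $c_i\in\N\cup\{\infty\}$ and every $t_{ij}$ is a sum of variables and a constant in $\N$. The least solution over $\N\cup\{\infty\}$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Whenever we know that $u_i=c_i$ in the least solution, we substitute this constant and restart. This happens at most $n$ times.

Iterate the equations $n+1$ times, starting from zero. The iterates are increasing lower bounds of polynomial bit length. If some $u_i$ reaches $c_i$, restart. If the last round changes nothing, we are done.

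Otherwise, note that a variable that increases in a round $k\ge2$ has a maximal term containing a variable that increased in round $k-1$. Tracing this back, some variable repeats. We obtain a cycle $i_0,\dots,i_l=i_0$ and numbers $s_1,\dots,s_l\ge0$ with positive sum, namely the values of the other summands. The least solution satisfies $u_{i_k}\ge\min(c_{i_k},u_{i_{k-1}}+s_k)$ for all $k$.

Let $c$ be the smallest of the $c_{i_k}$, and let $v$ be the smallest of the $u_{i_k}$. If $v<c$, then $u_{i_k}=v$ implies $u_{i_{k-1}}=v$ and $s_k=0$. Going around the cycle gives a contradiction. Hence a variable on the cycle whose bound is $c$ has the value $c$, and we restart.
\end{proof}

The lemma computes $\mu_A$ from \eqref{eq:floor}. It computes $F$ from the equations $F(x)=a(x)$ for final $x$ and $F(x)=\max_{x\to Y}F(Y)$ otherwise.

\begin{lemma}\label{lem:eval}
Given any index pair and a configuration $C$, the step functions $\theta\mapsto g_\theta(C)$ and $\theta\mapsto\rho_\theta(C)$, and the values $E(C)$ and $W(C)$, can be computed in polynomial time.
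\end{lemma}
\begin{proof}
Fix $\theta$. We have $\rho_\theta(x)>-\infty$ exactly if $x$ can reach, in zero or more steps, a state $z$ with $\gamma(z)\ge\theta$. For a configuration $D$, the value $\rho_\theta(D)$ is the maximum of $\rho_\theta(y)+r_\theta(D-y)$ over the threads $y\in D$ with this property. For a state $x$ with this property, $\rho_\theta(x)$ is the maximum of the values $\rho_\theta(Y)$ for $x\to Y$, and of $\mu^+(x)$ in case $\gamma(x)\ge\theta$. Together with $r_\theta(x)=\max(\mu(x),\rho_\theta(x))$, and after dropping the terms that are $-\infty$, this is a system as in Lemma~\ref{lem:fix}. By induction on traps, $(\rho_\theta,r_\theta)$ is its least solution.

The functions $g_\theta$ and $\rho_\theta$ change only when $\theta$ passes an index value. So it suffices to evaluate them at the finite index values and at one larger number. If the latter contributes a term to $E$ or $L$, that supremum is $\infty$.
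\end{proof}

\begin{lemma}\label{lem:delta}
The indices $\delta$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
In this proof $x$ ranges over the falling states. For a set $B$ of falling states let $\cl(B)=\{x\mid\mu_B(x)=a(x)\}\supseteq B$. Since $\mu_B$ solves \eqref{eq:floor} for $A=\cl(B)$, we have $\mu_{\cl(B)}=\mu_B$. So $\cl$ is monotone and idempotent. Let $A'_0$ be the set of all falling states, and define recursively for $\theta\ge1$
\[
s_t(x)=\max_{x\to Y}\mu_{A'_t}(Y)-a(x),\quad
B_\theta=\{x\mid t+s_t(x)\ge\theta\text{ for some }t<\theta\},\quad
A'_\theta=\cl(B_\theta).
\]
Every $A'_t$ is closed under $\cl$. Hence by \eqref{eq:floor}
\begin{equation}\label{eq:closed}
s_t(x)\ge0\quad\text{implies}\quad x\in A'_t.
\end{equation}

We claim that $A'_\theta=A_\theta$. By \eqref{eq:closed} and the definition of $B_\theta$ we have $B_{\theta+1}\subseteq A'_\theta$, so the sets $A'_\theta$ decrease. Let $\delta'(x)=\sup\{\theta\mid x\in A'_\theta\}$. If $s=s_t(x)\ge0$, then $x\in A'_{t+s}$. This follows from \eqref{eq:closed} if $s=0$, and from $x\in B_{t+s}$ if $s\ge1$. So $\delta'$ satisfies (I1), the pair $(\delta',\infty)$ is admissible, and $A_\theta\subseteq A'_\theta$.

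Conversely, suppose $A'_t=A_t$ for all $t<\theta$. Then (I1) gives both $B_\theta\subseteq A_\theta$ and $\cl(A_\theta)=A_\theta$. Hence $A'_\theta\subseteq A_\theta$, and the claim follows by induction.

The sequence $A_\theta$ changes at most $|Q|$ times, and we can jump from one change to the next. Suppose that it is known up to position $t$. Let $b(x)=\sup_{t'<t}(t'+s_{t'}(x))$, which can be read off at the right ends of the earlier constant intervals. If $\theta>t$ and $A_t=\dots=A_{\theta-1}$, then
\[
B_\theta=\{x\mid s_t(x)\ge1\}\cup\{x\mid b(x)\ge\theta\}.
\]
So the next change can only occur at $t+1$ or at a number $b(x)+1>t$. We test these candidates in increasing order, using Lemma~\ref{lem:fix}. If none gives a change, then $\delta=\infty$ on $A_t$. Every jump has length at most $1+\max_{x\to Y}a(Y)$, so all numbers have polynomial length.
\end{proof}

\begin{algorithm}[Computation of the indices and of $V(C)$]\label{alg:compute}\mbox{}
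\begin{enumerate}
\item Compute $\mu$, $\mu^+$, $F$ and $\delta$, and from these $\kappa(x)$ for every state $x$.
\item Treat the strongly connected components $S$ of non-final states, successors first. Let $x\in S$. If $\kappa(x)+F(x)=\infty$, set $\gamma=\infty$ on $S$. Otherwise call an integer $p\ge\max_{z\in S}\mu^+(z)$ \emph{feasible} if setting $\gamma=p-\mu^+$ on $S$ gives $W(Y)\le p$ for all rules $z\to Y$ with $z\in S$. Find the least feasible $p\le\kappa(x)+F(x)$ by binary search, and set $\gamma=p-\mu^+$ on $S$.
\item Return $\delta$, $\gamma$ and $W(C)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:poly}
For finite programs with sizes in binary, Algorithm~\ref{alg:compute} computes the indices and $V(C)\in\N\cup\{\infty\}$ in polynomial time.
\end{theorem}
\begin{proof}
Steps 1 and 3 are covered by the preceding lemmas and Theorem~\ref{thm:main}; note that $E$ does not depend on $\gamma$. For step 2 let $\pi(x)=\mu^+(x)+\gamma(x)=\max_{x\to Y}V(Y)$. Since $V(x)=\max(a(x),\pi(x))$, Theorem~\ref{thm:two} shows that $\pi(x)\le\kappa(x)+F(x)$, and that $\pi(x)$ is infinite exactly if this bound is.

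If $x\to Y$ and $y\in Y$ is non-final, then $\pi(x)\ge V(Y)\ge\pi(y)$, by the trap that marks only $y$. So $\pi$ is constant on $S$. If this constant is finite, it is feasible by (I2). Every feasible $p$ yields an admissible pair on the states reachable from $S$, so by Lemma~\ref{lem:least} the constant is the least feasible number.

Increasing $p$ by one increases every $\gamma(z)$, and hence every $W(Y)$, by at most one. So feasibility is monotone in $p$, and binary search is correct. It needs polynomially many applications of Lemma~\ref{lem:eval}.
\end{proof}

\section{Processes with Synchronizations}\label{sec:sync}

We now add a weak form of synchronization, in which two results are consumed together.

\begin{definition}
A \emph{system with joins} consists of a finite acyclic program in which every right side is a single state, a configuration, and some disjoint pairs of its threads. When both threads of a pair are final, a \emph{join} step becomes available, which replaces them by one final thread of size $0$.
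\end{definition}

For a known run the steps form a series-parallel order, so its optimal space can be computed in polynomial time \cite{AK78}. Online, the order in which two joined threads are explored lets the scheduler choose between incomparable outcomes, and this makes the problem hard.

\begin{theorem}\label{thm:pspace}
Given a system with joins and a bound $M$, with numbers in binary, it is PSPACE-complete to decide whether some online scheduler always stays within space $M$.
\end{theorem}
\begin{proof}
The game has polynomial length, so the problem is in PSPACE. For hardness we use subset-sum games. In round $k=1,\dots,m$ a number $c_k\in\{c_k^0,c_k^1\}\subseteq\N$ is chosen, alternately by a universal and an existential player. The existential player wins if $\sum_kc_k$ equals a given $t\in\N$. Deciding the winner is PSPACE-complete (\cite[Lemma~2]{FJ13}, following \cite{Tra06}).

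Let $p=1+t+\sum_k(c_k^0+c_k^1)$. Every round has a \emph{gadget}, which is one thread for a universal round and a joined pair $U_k^0,U_k^1$ for an existential round. All these threads start with size $5p$. Let $I$ be their total initial size, and put
\[
Z=I+2p,\qquad M=5Z,\qquad\Lambda=I-3pm,\qquad \tau(\ell,c)=[\ell+c,\ 2Z,\ \ell-c,\ 4Z,\ 0].
\]
We call the lists $\tau(\ell,c)$ \emph{tails}. A thread of gadget $k$ first moves to its \emph{gate}, which has size $5p+3p(k-1)$, and then branches:
\begin{itemize}
\item a universal thread continues with $\tau(2p,c_k^0)$ or with $\tau(2p,c_k^1)$;
\item $U_k^j$ continues with $[6p]$ or with $\tau(p,c_k^j)$.
\end{itemize}
There is one more thread, the \emph{tester} $[4Z,\ M-\Lambda-t,\ 2Z,\ M-\Lambda+t,\ 0]$. Its second and fourth entries lie between $4Z$ and $M$.

\emph{Suppose that the universal player wins}, and that a scheduler stays within $M$. In a universal gadget the environment follows the winning strategy. In an existential gadget it sends the first thread that leaves its gate to $[6p]$ and the second one, say $U_k^j$, into its tail, and it takes $c_k^j$ as the existential move. Call a gadget \emph{decided} once one of its threads has entered a tail.

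While the tester is at one of its first two entries, the gadgets have total size at most $Z$, so no thread reaches an entry $2Z$. During this time an undecided gadget has at least its initial size, and a decided one has its initial size minus $3p$ plus $c_k$. Consider the first time in this period that a gate of a gadget with number at least $k$ is entered. If one of the gadgets $1,\dots,k-1$ were undecided, the gadgets would have total size at least $I+3p(k-1)-3p(k-2)>Z$. So the gadgets are decided in order, and the environment's strategy is well defined.

At the tester's second entry the gadgets have total size at most $\Lambda+t$. Hence all are decided, and $\sum_kc_k\le t$. Up to its fourth entry no gadget thread can reach an entry $4Z$, so no join has happened, and the gadgets have total size at least $\Lambda-\sum_kc_k$. At the fourth entry this must be at most $\Lambda-t$. Thus $\sum_kc_k=t$, a contradiction.

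\emph{Suppose that the existential player wins.} The scheduler treats the gadgets in order. It moves a universal thread through its gate and observes $c_k$. In an existential round, let $c_k=c_k^j$ be the winning move. The scheduler moves $U_k^{1-j}$ through its gate. If this thread goes to $[6p]$, it also moves $U_k^j$ through its gate. If that one goes to $[6p]$ too, it performs the join.

In every case, the gadget now has at most its initial size minus $3p$ plus $c_k$. Moreover, after two further steps of its thread in a tail, if there is one, it has at most its initial size minus $3p$ minus $c_k$. (If $U_k^{1-j}$ entered its tail, the two sizes are $6p\pm c_k^{1-j}$, and the bounds are $7p\pm c_k$.) During round $k$ the gadgets have total size at most
\[
I-3p(k-1)+\sum_{i<k}c_i+\max\bigl(3p(k-1)+p,\ 2p\bigr)\ \le\ Z .
\]
After the last round they have total size at most $\Lambda+t$, so the tester can advance to its third entry. Then the threads in tails make two steps each, one thread at a time, in space at most $2Z+2Z+Z$. Now the gadgets have total size at most $\Lambda-t$, so the tester can finish. Finally the gadgets are completed one after the other, thread by thread. The moving thread has size at most $4Z$, and the others together have size at most $I+p\le Z$.
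\end{proof}

\section{Applications}\label{sec:appl}

We return to programs without joins.

\subsection{Deciding Space Improvements}

For a configuration $C$ define
\[
G_C(\theta)=\max_{\theta'\le\theta}\bigl(\theta'+g_{\theta'}(C)\bigr),\qquad
R_C(\theta)=\max_{\theta'\le\theta}\bigl(\theta'+r_{\theta'}(C)\bigr).
\]
Together with $V(C)$, these functions are exactly what a context can observe of $C$.

\begin{lemma}\label{lem:sum}
Let $V(C)<\infty$. For every configuration $X$,
\begin{equation}\label{eq:sum}
V(C+X)=\max\Bigl(V(C)+\mu(X),\ \sup_{\theta:\,g_\theta(X)>\mu(X)}\bigl(G_C(\theta)+g_\theta(X)\bigr),\ \sup_\theta\bigl(R_C(\theta)+\rho_\theta(X)\bigr)\Bigr).
\end{equation}
In particular, for every integer $B>V(C)$,
\begin{equation}\label{eq:tests}
V(C+[B,B+\theta,0])=B+G_C(\theta),\qquad V(C+[0,B+\theta,B])=B+R_C(\theta).
\end{equation}
\end{lemma}
\begin{proof}
Consider the terms of $W(C+X)$. The floor, the terms of $E$ with $g_\theta(X)=\mu(X)$, and the traps with no mark in the trees of $X$ together give $W(C)+\mu(X)$. The other terms are $\theta+g_\theta(C)+g_\theta(X)$ with $g_\theta(X)>\mu(X)$, and $\theta+r_\theta(C)+\rho_\theta(X)$. Since $g_\theta(X)$ and $\rho_\theta(X)$ are non-increasing in $\theta$, passing to $G_C$ and $R_C$ does not change the suprema. This proves \eqref{eq:sum}.

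For $X=[B,B+\theta,0]$ we have $\mu(X)=0$. The first state is falling, with $\delta=\theta$ and $\gamma=B+\theta$. So $g_{\theta'}(X)$ is $B$ for $\theta'\le\theta$ and $0$ otherwise, and the second term of \eqref{eq:sum} is $B+G_C(\theta)$. The third term is $R_C(B+\theta)\le\max(V(C),B+\theta+\mu(C))$. Neither this nor the first term is larger than the second.

For $X=[0,B+\theta,B]$ we have $a(X)=\mu(X)=0$, so the second term is absent. The first state has $\mu^+=B$ and $\gamma=\theta$. So $\rho_{\theta'}(X)$ is $B$ for $\theta'\le\theta$ and $-\infty$ otherwise, which gives $B+R_C(\theta)$.
\end{proof}

\begin{theorem}[Context lemma]\label{thm:improve}
Let $V(C)$ and $V(D)$ be finite. The following are equivalent:
\begin{enumerate}
\item $C$ space-improves $D$.
\item $V(C+X)\le V(D+X)$ for every list $X$ of length three.
\item $V(C)\le V(D)$, and $G_C\le G_D$ and $R_C\le R_D$ pointwise.
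\end{enumerate}
For finite programs this can be decided in polynomial time. In the negative case a list violating (2) is found in polynomial time.
\end{theorem}
\begin{proof}
Clearly (1) implies (2). The list $[0,0,0]$ and the lists in \eqref{eq:tests} show that (2) implies (3). Assume (3). By \eqref{eq:sum},
\begin{equation}\label{eq:par}
V(C+X)\le V(D+X)\quad\text{for all configurations $X$ of all programs.}
\end{equation}
Let $\mathcal C$ be a context with $M=V(\mathcal C[D])<\infty$. For a multiset $X$ of states of the context other than $[\cdot]$, write $X_C$ and $X_D$ for its copies in the programs of $\mathcal C[C]$ and $\mathcal C[D]$. Every configuration reachable from $\mathcal C[C]$ has the form $X_C+Z$, where $Z$ consists of states of the program of $C$. We schedule it so that $V(X_D+Z)\le M$ always holds. This implies $a(X_C+Z)=a(X_D+Z)\le M$.

Initially the invariant follows by applying \eqref{eq:par} once for every hole. In each step, select the thread that corresponds to the choice of \SPON{} in $X_D+Z$. By Lemma~\ref{lem:upper} and Theorem~\ref{thm:main}, the corresponding step from $X_D+Z$ does not increase $V$, whichever rule is used. If the rule contains holes, replace the new copies of $D$ by copies of $C$, one at a time. By \eqref{eq:par} this restores the invariant. Hence (1) holds.

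By Theorem~\ref{thm:poly} and Lemma~\ref{lem:eval}, the functions in (3) can be computed as piecewise linear functions with $O(|Q|)$ pieces. So they can be compared in polynomial time, and \eqref{eq:tests} turns a violation into a list.
\end{proof}

\subsection{A Standard Form for Branching Processes}

Branching, loops and thread creation produce no space behavior beyond that of lists.

\begin{corollary}\label{cor:list}
For every $C$ with $V(C)<\infty$ there is a list $S_C$ such that $C$ and $S_C$ space-improve each other. For a finite program, $S_C$ has length at most $4|Q|+3$ and can be computed in polynomial time.
\end{corollary}
\begin{proof}
Write $\mu=\mu(C)$ and $V=V(C)$. For $\theta>V$ we have $g_\theta(C)=r_\theta(C)=\mu$. Let $\theta_1<\dots<\theta_k$ be the numbers with $g_\theta(C)>g_{\theta+1}(C)$, and let $m_j=g_{\theta_j}(C)$. Define $\theta'_1<\dots<\theta'_l$ and $m'_j$ in the same way from $r_\theta(C)$. Put
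\[
S_C=[m_1,\,m_1+\theta_1,\,\dots,\,m_k,\,m_k+\theta_k,\ \mu,\,V,\,\mu,\ m'_l+\theta'_l,\,m'_l,\,\dots,\,m'_1+\theta'_1,\,m'_1].
\]
All entries $s_1,\dots,s_n$ of this list lie between $\mu$ and $V$, so $V(S_C)=V$. By definition,
\[
G_C(\theta)=\max\bigl(\mu+\theta,\ \max_j\,(m_j+\min(\theta,\theta_j))\bigr).
\]
In \eqref{eq:tests}, a scheduler for $S_C$ and the first test list only has to choose the position $i$ at which $S_C$ waits while the test list passes its peak. Hence
\[
G_{S_C}(\theta)=\min_i\,\max(s_1,\dots,s_i,\,s_i+\theta).
\]
For all $i$ and $j$, either $s_i\ge m_j$ or $m_j+\theta_j$ occurs among $s_1,\dots,s_i$. Also $s_i\ge\mu$. So $G_{S_C}\ge G_C$. Equality is attained at the entry $m_j$ for the least $j$ with $\theta_j\ge\theta$, or at the first entry $\mu$ if there is no such $j$.

Reading the list backwards gives $R_{S_C}=R_C$ in the same way, and Theorem~\ref{thm:improve} applies. For a finite program the $\theta_j$ and $\theta'_j$ are index values, so $k,l\le|Q|$.
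\end{proof}

Consequently $V(C_1+\dots+C_N)=\mathit{spmin}(S_{C_1},\dots,S_{C_N})$ whenever all $V(C_i)$ are finite. Each component can be summarized once, and the offline algorithm of \cite{SD19} then returns the online optimum of any combination of components. The summary need not be a trace of the process. The state $x$ of Example~\ref{ex:gap} is equivalent to $[0,N,1]$, which has the peak of one branch and the result of the other.

\section{Conclusion and Future Research}\label{sec:concl}

For terminating threads without synchronization, a static priority scheduler minimizes the worst-case space, also with branching, loops and recursive thread creation. For finite programs this gives polynomial algorithms for the optimum and, when the space is bounded, for space improvement. The results do not cover contexts that communicate with the transformed code, and Theorem~\ref{thm:pspace} shows that joins alone already make the optimization hard. Its reduction uses joined threads that shrink below their initial size. A natural next case is that of nested futures that start with no memory of their own and are awaited by their parent.

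\end{document}
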